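# A Sharp Threshold on the Static Gain Error for the Extended Infinite Horizon Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended infinite horizon Model Predictive Control (MPC) and its zone control version are operated with inexact models, whose static gain $D_0$ is often non-square or singular. Their convergence for a general gain was proved by Alvarez, de Bernardini and Gallesco when the model is perfect. This paper determines how much model error they tolerate. We consider open-loop stable systems with input and move limits, soft output zones, constant disturbances and output feedback by bias update. We identify an explicit threshold $\sigma$. If a stable linear plant, or a contracting nonlinear plant, has static gain error below $\sigma$, then for large enough move suppression every trajectory converges exponentially and every equilibrium is Lyapunov stable. At each level above $\sigma$, some gain error and disturbance destroy stability for every horizon and every move suppression. For fixed tuning we bound the $H_\infty$ robustness margin on both sides, and the bounds meet at $\sigma$ as the move suppression grows. Neither a rank condition nor reachability of the targets is assumed. For zone control with a diagonal slack weight, no input targets and ranges of positive width, $\sigma$ is the least singular value among all nonsingular square submatrices of $D_0$. This explains why making nearly collinear gains exactly singular improves robustness. We also show that finding a nearby model that is safe for all ranges and zones can require an identification error that is doubly exponentially small in the dimension.

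## 1 Introduction

Model Predictive Control (MPC) computes each control move by optimizing the predictions of a model. In the process industries this model is usually linear and comes from plant tests, so it never matches the plant. The standard correction is to add the latest prediction error, called the bias, to all future predictions. Nominal stability concerns the ideal situation in which the model is exact. Robust stability concerns the loop that is actually operated.

Rawlings and Muske (1993) obtained nominal stability from an infinite prediction horizon. Odloak (2004) combined this idea with an incremental model and slack variables, so that the optimization problem is always feasible. González and Odloak (2009) added output zones and input targets. Alvarez, de Bernardini and Gallesco (2024) gave rigorous nominal proofs for both controllers, for any input horizon and any static gain $D_0$, with suitably large slack weights. For the related MPC for tracking, nominal convergence is known without large weights (Limon et al., 2008; Ferramosca et al., 2010).

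One way to handle model error is to add cost contracting constraints for a finite list of possible plants (Badgwell, 1997; Odloak, 2004; González and Odloak, 2010). Another is to ask how much error the unmodified controller tolerates. For square unconstrained systems under slow integral action, the answer depends only on static gains (Morari, 1985). With constraints, each active set produces a different linear controller (Zafiriou, 1990), and the loop switches among them.

Several sufficient conditions are known for the constrained problem. Sarimveis, Genceli and Nikolaou (1996) gave tuning conditions for non-square systems. Heath and Wills (2005) showed that high input weighting gives robust stability, with an additional condition on the steady-state error when there is integral action. Kuntz and Rawlings (2024) proved stability of nonlinear offset-free MPC for sufficiently small mismatch, using a regular target problem and constraint back-offs. In feedback optimization, Colombino, Simpson-Porco and Bernstein (2019) certify convergence through strong monotonicity of an approximate gradient. Without a penalty on the inputs, strong monotonicity fails when $D_0$ has a kernel, or when an open set of inputs keeps the outputs in their zones. These are the situations for which zone control with a general gain is intended.

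The objective of this paper is to obtain matching sufficient and necessary bounds that cover these situations. We define a number $\sigma$ from the submatrices of $D_0$ and the slack weights. Static gain errors below $\sigma$ are tolerated globally once the move suppression is large enough. Above $\sigma$, a worst-case error defeats every horizon and every move suppression. For a fixed tuning we obtain two-sided bounds rather than an exact value. To our knowledge, no sharp global threshold was known for constrained MPC with zones or with a gain of arbitrary rank.

The threshold is discontinuous in $D_0$: nearly singular submatrices make it small, while exactly singular ones do not. Practitioners already adjust identified gains to remove near collinearity, a step called gain conditioning (O'Connor, Siang and Elnawawi, 2022). Our results give this practice a closed-loop guarantee and exhibit a limit to it.

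The proofs use the error bound of Hoffman (1952). They also use the variation of the last planned move, which appears in the zone control proof of Alvarez et al. (2024). The main new point is that this last move belongs to the correction made to the previous plan. Strong convexity pays for that correction, and the correction in turn bounds the sensitivity of the optimality gap to the bias, with the sharp constant.

Section 2 formulates the output feedback controller and proves the threshold. Section 3 treats zone control without input targets, the absence of offset, and gain conditioning. The Appendix makes the main constant explicit.

## 2 Extended Infinite Horizon MPC with output feedback

### 2.1 Formulation and results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $|x|_S^2=x^TSx$. The model of Odloak (2004), in a real realization, is

$$x_s(k)=x_s(k-1)+D_0\Delta u(k),\qquad x_d(k)=Fx_d(k-1)+D_d\Delta u(k),\qquad y(k)=x_s(k)+\Psi x_d(k),$$

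where $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$, $x_d\in\mathbb R^{n_d}$ and $\Delta u(k)=u(k)-u(k-1)$.

The controller propagates $x_d$ with this model. At time $k\ge1$ it reads the plant output $y_p(k-1)$, forms the bias

$$b(k)=y_p(k-1)-D_0u(k-1)-\Psi x_d(k-1),$$

and resets $x_s(k-1)$ to $D_0u(k-1)+b(k)$. It then minimizes

$$
\begin{aligned}
V_k={}&\sum_{j\ge0}|y(j|k)-y_{sp}-\delta_y|^2_{Q_y}+\sum_{j\ge0}|u(j|k)-u_{des}-\delta_u|_{Q_u}^2\\
&+\sum_{j=0}^{m-1}|\Delta u(j|k)|_R^2+|\delta_y|^2_{S_y}+|\delta_u|_{S_u}^2
\end{aligned}
$$

over $m\ge1$ moves, the set-point $y_{sp}\in\mathbb Y$ and the slacks $\delta_y,\delta_u$. The constraints are $u(j|k)\in\mathbb U$, $\Delta u(j|k)\in\Delta\mathbb U$ and

$$x_s(m-1|k)=y_{sp}+\delta_y,\qquad u(m-1|k)=u_{des}+\delta_u. \tag{1}$$

The first optimal move is applied. The choice $\mathbb Y=\{r\}$, $Q_u=S_u=0$ gives the controller with a fixed set-point $r$.

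**Assumption 2.1.** *The spectral radius of $F$ is less than $1$. The sets $\mathbb U$, $\Delta\mathbb U$, $\mathbb Y$ are nonempty compact rectangles, and $0\in\operatorname{int}\Delta\mathbb U$. The weight $S_y$ is positive definite, $Q_y,Q_u,S_u$ are positive semidefinite, and $R=R_0+\rho\,\mathrm{Id}$ with $R_0$ positive semidefinite and $\rho>0$.*

Every positive definite $R$ has this form. We call $\rho$ the move suppression. A side of $\mathbb U$ or $\mathbb Y$ may be a single point, which represents a frozen input or a fixed set-point.

**Assumption 2.2.** *The plant is*

$$\xi(k)=f(\xi(k-1),u(k)),\qquad y_p(k)=h(\xi(k))+d,$$

*where $\xi\in\mathbb R^{n_p}$ and $d$ is an unknown constant. The maps $f$ and $h$ are Lipschitz, and in some norm $f(\cdot,u)$ is a contraction, uniformly in $u\in\mathbb U$.*

The fixed point $\xi_s(u)$ of $f(\cdot,u)$ is Lipschitz in $u$. We call $g(u)=h(\xi_s(u))$ the static map. Every stable finite-dimensional linear plant satisfies Assumption 2.2. For such a plant we denote the transfer matrix by $P$. The transfer matrix of the model is

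$$P_0(z)=D_0+(1-z^{-1})\Psi(\mathrm{Id}-z^{-1}F)^{-1}D_d .$$

The closed loop is an autonomous system with state $X=(\xi,x_d,u)\in\mathbb R^{n_p}\times\mathbb R^{n_d}\times\mathbb U$. It may have a continuum of equilibria. We call the loop **stable** if every trajectory converges to an equilibrium and every equilibrium is Lyapunov stable. This is global semistability in the sense of Bhat and Bernstein (2003).

Let $I$ be a nonempty set of outputs and $J$ a nonempty set of inputs. The pair $(I,J)$ is *admissible* if $I$ contains all outputs with a fixed set-point and $J$ contains no frozen input. One may think of $I$ as the outputs being held at a limit and of $J$ as the unsaturated inputs. Let $D_{IJ}$ be the corresponding submatrix of $D_0$, and put

$$S_I=\big((S_y^{-1})_{II}\big)^{-1},\qquad H_{IJ}=D_{IJ}^TS_ID_{IJ}+(S_u)_{JJ},\qquad K_{IJ}=S_ID_{IJ}H_{IJ}^{+},$$

where $^+$ denotes the Moore–Penrose inverse. Define

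$$\kappa=\max_{(I,J)\text{ admissible}}\|K_{IJ}\|,\qquad \sigma=1/\kappa. \tag{2}$$

An empty maximum is $0$. We have $0<\sigma<\infty$ unless no movable input has a static effect in the model, in which case $\sigma=\infty$.

For fixed controller parameters, let $\gamma_*$ be the supremum of the numbers $\gamma$ such that the loop is stable for all stable linear plants with $\|P-P_0\|_\infty\le\gamma$, all $d$ and all $u_{des}$.

**Theorem 2.3 (Robustness margin).** *Under Assumption 2.1, if $\sigma<\infty$, then*

$$\frac{\sigma}{1+C(1+\sigma+\sigma^2)/\rho}\ \le\ \gamma_*\ \le\ \sigma .$$

*In particular, $\gamma_*\to\sigma$ as $\rho\to\infty$. If $\|P-P_0\|_\infty$ is smaller than the left-hand side, every trajectory converges exponentially. The constant $C$, given in the Appendix, does not depend on $\rho$, $\mathbb Y$ or $S_u$, and depends on $D_0$ only through an upper bound on its norm.*

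**Theorem 2.4 (Sharp threshold).** *Under Assumptions 2.1 and 2.2, the following hold.*

*(i) Suppose that $u\mapsto g(u)-D_0u$ has Lipschitz constant $\gamma<\sigma$ on $\mathbb U$. Then there is $\rho_0$, independent of $d$ and $u_{des}$, such that for $\rho>\rho_0$ the loop is stable and every trajectory converges exponentially.*

*(ii) For every $\gamma>\sigma$ there are a rank-one matrix $E$ with $\|E\|=\gamma$, a disturbance $d$ and a target $u_{des}\in\mathbb U$ with the following property. For every plant with static map $g(u)=(D_0+E)u$, the loop is not stable, whatever $m$, $Q_y$, $Q_u$, $R$ and $\Delta\mathbb U$ are. This happens even though $g(u_{des})+d\in\mathbb Y$.*

Part (i) does not require the dynamics of the plant to be close to those of the model. The zones and targets may be unreachable, and inputs may saturate at the limit. We make no claim at $\gamma=\sigma$. With $P=P_0$, Theorem 2.3 gives nominal exponential convergence from every initial state, with no lower bound on the slack weights.

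As an illustration, take $S_y=\mathrm{Id}$ and $S_u=\mu\,\mathrm{Id}$. Then $\sigma$ is the minimum of $\varsigma+\mu/\varsigma$ over the nonzero singular values $\varsigma$ of the admissible submatrices. Thus targets on all inputs guarantee $\sigma\ge2\sqrt\mu$.

### 2.2 Proofs of Theorems 2.3 and 2.4

We first eliminate the slacks. For a plan $v=(v_0,\dots,v_{m-1})$ and a dynamic state $z$, put $v_j=0$ for $j\ge m$, $z_{-1}=z$ and $z_j=Fz_{j-1}+D_dv_j$. Define

$$\Theta(z,v)=\sum_{j\ge0}\Big(\Big|\Psi z_j-D_0\sum_{i>j}v_i\Big|_{Q_y}^2+\Big|\sum_{i>j}v_i\Big|_{Q_u}^2+|v_j|_R^2\Big),$$

$$\Phi(u,b)=\min_{s\in\mathbb Y}|D_0u+b-s|_{S_y}^2+|u-u_{des}|_{S_u}^2 .$$

By (1), the optimal plan $v(k)$ is the unique minimizer of

$$\Theta(x_d(k-1),v)+\Phi\Big(u(k-1)+\sum_jv_j,\ b(k)\Big) \tag{3}$$

under the input and move constraints. Its terminal input is $p(k)=u(k-1)+\sum_jv_j(k)$.

We can write $\Theta=\rho|v|^2+\Theta_0$, where $\Theta_0$ is a quadratic form with $0\le\Theta_0\le\ell(|z|^2+|v|^2)$ and $\ell$ does not depend on $\rho$. Let $\mathcal Sv=(v_1,\dots,v_{m-1},0)$ be the shifted plan. Removing the term $j=0$ from $\Theta$ gives

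$$\Theta(Fz+D_dv_0,\mathcal Sv)\le\Theta(z,v)-\rho|v_0|^2. \tag{4}$$

Throughout, we use the constants

$$\beta=\|S_y\|,\quad \alpha=\beta\|D_0\|,\quad \tau=\sum_{j\ge0}\|F^j\|,\quad \delta_0=\operatorname{dist}(0,\partial\Delta\mathbb U),\quad \Lambda=\frac{\operatorname{diam}\mathbb U}{\delta_0}.$$

The function $\Phi$ is jointly convex and differentiable. If $s$ attains the minimum in its definition, then

$$\lambda(u,b):=\nabla_b\Phi=2S_y(D_0u+b-s),\qquad \nabla_u\Phi=D_0^T\lambda(u,b)+2S_u(u-u_{des}).$$

The vector $\lambda$ is a $2\beta$-Lipschitz function of $D_0u+b$. We set

$$\Phi^*(b)=\min_{u\in\mathbb U}\Phi(u,b),\qquad W(u,b)=\Phi(u,b)-\Phi^*(b).$$

The cost is strictly convex in the residual $D_0u+b-s$. Hence $\lambda(u,b)$ takes the same value $\lambda^*(b)$ at all minimizers $u$ of $\Phi(\cdot,b)$ on $\mathbb U$.

We will use Hoffman's theorem in the following form. For each matrix $A$ there is a constant $C_A$ such that $\operatorname{dist}(x,\{x':Ax'\le c\})\le C_A|(Ax-c)_+|$ for all $x$, and for all $c$ for which the polyhedron is nonempty.

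**Lemma 2.5.** *There is a constant $C_H$, independent of $b$ and $q$, such that if $p$ minimizes $\Phi(\cdot,b)-\langle q,\cdot\rangle$ on $\mathbb U$, then*

$$|\lambda(p,b)-\lambda^*(b)|\le\kappa|q|\qquad\text{and}\qquad W(p,b)\le C_H^2|q|^2 .$$

*Proof.* For $t\in[0,1]$, consider the minimization of

$$|D_0u+b-s|_{S_y}^2+|u-u_{des}|_{S_u}^2-t\langle q,u\rangle$$

over $(u,s)\in\mathbb U\times\mathbb Y$. By strict convexity in the residual, the vector $\lambda=2S_y(D_0u+b-s)$ has the same value $\lambda_t$ at all minimizers. We have $\lambda_0=\lambda^*(b)$ and $\lambda_1=\lambda(p,b)$. In terms of normal cones, the optimality conditions are

$$tq-D_0^T\lambda-2S_u(u-u_{des})\in N_{\mathbb U}(u),\qquad \lambda\in N_{\mathbb Y}(s). \tag{5}$$

Fix closed faces $\mathcal A$ of $\mathbb U$ and $\mathcal B$ of $\mathbb Y$. Let $N_{\mathcal A},N_{\mathcal B}$ be the normal cones at their relative interior points. Let $T_{\mathcal{AB}}$ be the set of $t\in[0,1]$ for which some $(u,s)\in\mathcal A\times\mathcal B$ satisfies (5) with these two cones. Any such pair is a minimizer, since $N_{\mathcal A}\subset N_{\mathbb U}(u)$ and $N_{\mathcal B}\subset N_{\mathbb Y}(s)$. Each $T_{\mathcal{AB}}$ is a projection of a polytope, so it is a compact interval or is empty. These finitely many intervals cover $[0,1]$.

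Let $J$ be the set of coordinates that vary on $\mathcal A$, and $I$ the set of coordinates that are constant on $\mathcal B$. Take $t,t'\in T_{\mathcal{AB}}$, and denote the differences of the corresponding solutions by $\hat u,\hat s,\hat\lambda$. Then $\hat u$ is supported on $J$, $\hat s$ vanishes on $I$, and $\hat\lambda$ is supported on $I$.

Restricting $S_y^{-1}\hat\lambda=2(D_0\hat u-\hat s)$ to $I$ gives $\hat\lambda_I=2S_ID_{IJ}\hat u_J$. In particular, $\hat\lambda=0$ if $I$ or $J$ is empty. Otherwise $(I,J)$ is admissible, and the first condition in (5), restricted to $J$, gives $2H_{IJ}\hat u_J=(t-t')q_J$. Since $\ker H_{IJ}\subset\ker D_{IJ}$, we obtain

$$\hat\lambda_I=(t-t')K_{IJ}\,q_J .$$

Thus $t\mapsto\lambda_t$ is $\kappa|q|$-Lipschitz on each interval, and therefore on $[0,1]$. This proves the first inequality.

For the second, let

$$r(u,s)=\big(S_y^{1/2}(D_0u+b-s),\ S_u^{1/2}(u-u_{des})\big).$$

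Let $r^*$ be the point of least norm in the convex set $r(\mathbb U\times\mathbb Y)$, and choose $s\in\mathbb Y$ with $|r(p,s)|^2=\Phi(p,b)$. The projection inequality gives $|r(p,s)-r^*|^2\le W(p,b)$. Apply Hoffman's theorem to the polyhedron $\{(u,s)\in\mathbb U\times\mathbb Y:r(u,s)=r^*\}$. It yields a minimizer $u^*$ of $\Phi(\cdot,b)$ with $|p-u^*|\le C_HW(p,b)^{1/2}$. By the optimality of $p$,

$$W(p,b)\le\langle q,p-u^*\rangle\le C_H|q|\,W(p,b)^{1/2}. \qquad\square$$

**Lemma 2.6.** *For all $u\in\mathbb U$ and all $b,b'$,*

$$W(u,b')\le W(u,b)+|\lambda(u,b)-\lambda^*(b)|\,|b'-b|+\beta|b'-b|^2 .$$

*Proof.* Since $\lambda$ is $2\beta$-Lipschitz in $b$,

$$\Phi(u,b')\le\Phi(u,b)+\langle\lambda(u,b),b'-b\rangle+\beta|b'-b|^2 .$$

Let $u^*$ minimize $\Phi(\cdot,b)$, so that $\langle\nabla_u\Phi(u^*,b),u'-u^*\rangle\ge0$ for all $u'\in\mathbb U$. Joint convexity then gives $\Phi^*(b')\ge\Phi^*(b)+\langle\lambda^*(b),b'-b\rangle$. Subtract this inequality from the first one. $\square$

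**Lemma 2.7.** *The plan $v(k)$ is a continuous function of $X(k-1)$. The equilibria are the states $(\xi_s(u),0,u)$ such that*

$$u\ \text{ minimizes }\ \Phi\big(\cdot,\ g(u)+d-D_0u\big)\ \text{ on }\mathbb U. \tag{6}$$

*At an equilibrium the optimal plan is zero.*

*Proof.* The feasible plans form a polytope that contains $0$, and the right-hand sides of its inequalities are affine in $u(k-1)$. By Hoffman's theorem it varies continuously in the Hausdorff distance. The cost (3) is continuous and has a unique minimizer, so the minimizer is continuous.

At an equilibrium we have $v_0=0$, $x_d=0$ and $\xi=\xi_s(u)$. The plan $\mathcal Sv$ is then feasible from the same state, and by (4) it costs no more than $v$. Uniqueness gives $v=\mathcal Sv$, so $v=0$. Now vary only the last move. Since $0\in\operatorname{int}\Delta\mathbb U$ and $\nabla\Theta(0,0)=0$, we obtain the first-order condition for (6), which is sufficient by convexity.

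Conversely, under (6) the zero plan attains the lower bound $\Phi^*(b)$ of (3). $\square$

Put $\zeta(k)=\xi(k)-\xi_s(u(k))$ and

$$A_k=|v(k)|^2+|x_d(k-1)|^2+|\zeta(k-1)|^2 .$$

By Lemma 2.7, $A_k$ is a continuous function of $X(k-1)$ that vanishes at equilibria. For a sequence $x$, write $\|x\|_N^2=\sum_{k=1}^N|x(k)|^2$.

In the contracting norm $|\cdot|_*$ of Assumption 2.2, there is $\theta<1$ such that

$$|\zeta(k)|_*\le\theta|\zeta(k-1)|_*+\theta|\xi_s(u(k))-\xi_s(u(k-1))|_* .$$

Young's convolution inequality therefore gives

$$\|x_d(\cdot-1)\|_N\le\tau|x_d(0)|+\tau\|D_d\|\,\|\Delta u\|_N,\qquad \|\zeta(\cdot-1)\|_N\le L_p\big(|\zeta(0)|+\|\Delta u\|_N\big), \tag{7}$$

where $L_p$ depends only on $f$.

**Proposition 2.8.** *Let $b(k)=\bar b(k)+w(k)$, where both terms are fixed continuous functions of $X(k-1)$. Suppose that there are $\gamma,L,M\ge0$ such that, along every trajectory and for every $N\ge1$,*

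$$B_N:=\Big(\sum_{k=2}^N|\bar b(k)-\bar b(k-1)|^2\Big)^{1/2}\le\gamma\|\Delta u\|_N+M\sqrt{A_1},\qquad \|w\|_N\le L\|\Delta u\|_N+M\sqrt{A_1}. \tag{8}$$

*If*

$$\rho(1-\kappa\gamma)>C(\kappa\gamma+\gamma+\gamma^2+L), \tag{9}$$

*then the loop is stable and every trajectory converges exponentially.*

*Proof.* The inputs are bounded, and the plant and the model are stable. Hence the trajectories that start in a given bounded set stay in a bounded forward invariant set. The constants $M_1,M_2,\dots$ below are uniform over initial states in that invariant set, and do not depend on $N$.

Define the correction of the plan by $e(1)=v(1)$ and $e(k)=v(k)-\mathcal Sv(k-1)$ for $k\ge2$. Set $e(k)=0$ for $k\le0$. The last block of a shifted plan is zero, and $v(k)=\sum_{i=0}^{m-1}\mathcal S^ie(k-i)$. Therefore

$$|v_{m-1}(k)|\le|e(k)|,\qquad \|v\|_N\le m\|e\|_N. \tag{10}$$

Let $\omega(k)=\nabla_u\Phi(p(k),b(k))-\nabla_u\Phi(p(k),\bar b(k))$, so that $|\omega(k)|\le2\alpha|w(k)|$. The convex function

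$$v\mapsto\Theta(x_d(k-1),v)+\Phi\Big(u(k-1)+\sum_jv_j,\ \bar b(k)\Big)+\Big\langle\omega(k),\sum_jv_j\Big\rangle \tag{11}$$

has the same gradient at $v(k)$ as (3). So $v(k)$ also minimizes (11) over the feasible plans. Finally, put

$$\mathcal E_k=\Theta(x_d(k-1),v(k))+W(p(k),\bar b(k)),\qquad \eta(k)=|\lambda(p(k),\bar b(k))-\lambda^*(\bar b(k))| .$$

*Step 1: the last move.* Suppose first that $v_{m-1}(k)\in\operatorname{int}\Delta\mathbb U$. Varying only this move in (11) shows that $p(k)$ minimizes $\Phi(\cdot,\bar b(k))-\langle q(k),\cdot\rangle$ on $\mathbb U$, where

$$q(k)=-\nabla_{v_{m-1}}\Theta(x_d(k-1),v(k))-\omega(k).$$

By (10),

$$|q(k)|\le2\rho|e(k)|+2\ell\big(|x_d(k-1)|+|v(k)|\big)+2\alpha|w(k)|,$$

and Lemma 2.5 gives $\eta(k)\le\kappa|q(k)|$.

If instead the last move lies on the boundary of $\Delta\mathbb U$, then $|e(k)|\ge\delta_0$. In that case $\eta(k)\le2\alpha\operatorname{diam}\mathbb U\le2\alpha\Lambda|e(k)|$.

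Adding the two bounds and using (7), (8) and (10), we obtain

$$\|\eta\|_N\le2(\rho\kappa+\alpha\Lambda+\kappa\ell m)\|e\|_N+2\kappa(\ell\tau\|D_d\|+\alpha L)\|\Delta u\|_N+M_1\sqrt{A_1}. \tag{12}$$

The same two cases give

$$\mathcal E_1\le M_2A_1. \tag{13}$$

In the first case we use $W\le C_H^2|q(1)|^2$ and $|w(1)|\le(L+M)\sqrt{A_1}$. In the second, $A_1\ge\delta_0^2$, while $W$ is bounded on the invariant set.

*Step 2: one time step.* Let $k\ge2$ and $\Delta\bar b(k)=\bar b(k)-\bar b(k-1)$. The plan $\mathcal Sv(k-1)$ is feasible at time $k$, and its terminal input is $p(k-1)$. The function (11) is the sum of $\rho|v|^2$ and a convex function. So its value at this plan exceeds its minimum by at least $\rho|e(k)|^2$. Combining this with (4) and Lemma 2.6 gives

$$
\begin{aligned}
\mathcal E_k\le{}&\mathcal E_{k-1}-\rho|\Delta u(k-1)|^2-\rho|e(k)|^2\\
&+\eta(k-1)|\Delta\bar b(k)|+\beta|\Delta\bar b(k)|^2+2\sqrt m\,\alpha|w(k)|\,|e(k)| .
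\end{aligned} \tag{14}
$$

*Step 3: summation.* Let $Z_N^2=\|\Delta u\|_N^2+\|e\|_N^2$. Sum (14) over $2\le k\le N$. Since $\mathcal E_N\ge\rho|\Delta u(N)|^2$ and $\mathcal E_1\ge\rho|e(1)|^2$, the Cauchy–Schwarz inequality gives

$$\rho Z_N^2\le2\mathcal E_1+\|\eta\|_NB_N+\beta B_N^2+2\sqrt m\,\alpha\|w\|_N\|e\|_N .$$

Insert (8), (12) and (13), and use $2\|e\|_N\|\Delta u\|_N\le Z_N^2$. We obtain

$$\rho Z_N^2\le\Gamma Z_N^2+M_3\big(\sqrt{A_1}\,Z_N+A_1\big),$$

where

$$\Gamma=\gamma(\rho\kappa+\alpha\Lambda+\kappa\ell m)+2\kappa\gamma(\ell\tau\|D_d\|+\alpha L)+\beta\gamma^2+\sqrt m\,\alpha L. \tag{15}$$

Condition (9) forces $\kappa\gamma<1$. With the constant $C$ of the Appendix, it follows that

$$\Gamma\le\rho\kappa\gamma+C(\kappa\gamma+\gamma+\gamma^2+L)<\rho .$$

Hence $Z_N^2\le M_4A_1$ for all $N$. By (7) and (10), $\sum_{k\ge1}A_k\le M_5A_1$ for some $M_5>1$.

*Step 4: conclusion.* The loop is time invariant, so $\sum_{k\ge n}A_k\le M_5A_n$ for every $n$. Each of these tails is therefore at most $1-1/M_5$ times the preceding one, and

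$$A_n\le M_5(1-1/M_5)^{n-1}A_1 .$$

Since $\xi_s$ is Lipschitz, $|X(k)-X(k-1)|\le M_6(\sqrt{A_k}+\sqrt{A_{k+1}})$. The trajectory thus converges exponentially, and by continuity its limit is an equilibrium. Its total length is at most $M_7\sqrt{A_1}$. This tends to zero as $X(0)$ tends to an equilibrium, which proves Lyapunov stability. $\square$

The next two lemmas serve the converse. The first is a standard topological property of semistable systems; compare Bhat and Bernstein (2003).

**Lemma 2.9.** *If the loop is stable, the set of inputs satisfying (6) is connected.*

*Proof.* Otherwise the equilibria split into two disjoint nonempty compact sets. By Lyapunov stability, each of these sets attracts all trajectories that start close enough to it. By continuity of the closed-loop map, both basins of attraction are open. They are nonempty and disjoint, and they cover the state space. This is impossible because the state space is connected. $\square$

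**Lemma 2.10.** *Let $\gamma>\sigma$. There are unit vectors $a,c$, a point $\bar u\in\mathbb U$, a bias $b_0$ with $D_0\bar u+b_0\in\mathbb Y$, and $t_1>0$ with the following property. For $u_{des}=\bar u$, every minimizer $u$ of $\Phi(\cdot,b_0-t_1a)$ on $\mathbb U$ satisfies*

$$\gamma\langle c,u-\bar u\rangle>t_1 .$$

*Proof.* Let $(I,J)$ attain the maximum in (2), and write $H=H_{IJ}$, $K=K_{IJ}$. Choose unit vectors $a\in\mathbb R^I$ and $c\in\mathbb R^J$ with $K^Ta=\kappa c$. Vectors indexed by $I$ or $J$ are extended by zeros when needed. Fix $\varepsilon>0$ so small that

$$x=\kappa c-\tfrac\varepsilon2H^+c\qquad\text{satisfies}\qquad\gamma\langle c,x\rangle>1 .$$

Both $c$ and the columns of $D_{IJ}^T$ lie in the range of $H$. Hence $2Hx=2D_{IJ}^TS_Ia-\varepsilon c$. Define

$$\lambda=2S_I(D_{IJ}x-a),\qquad \hat s=D_0x-a-\tfrac12S_y^{-1}\lambda,\qquad \pi=D_0^T\lambda+2S_ux+\varepsilon c .$$

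Then $\lambda$ is supported on $I$, $\hat s$ vanishes on $I$, and $\pi$ vanishes on $J$.

We choose $\bar u\in\mathbb U$ and $\bar s\in\mathbb Y$ coordinate by coordinate:

- For $j\in J$, $\bar u_j$ is the midpoint of its range. For $j\notin J$, it is the lower limit if $\pi_j\ge0$ and the upper limit otherwise.
- For $i\notin I$, $\bar s_i$ is the midpoint of its zone. For $i\in I$, it is the upper limit if $\lambda_i\ge0$ and the lower limit otherwise.

Set $b_0=\bar s-D_0\bar u$. Since $(I,J)$ is admissible, the point $(u_1,s_1)=(\bar u+t_1x,\ \bar s+t_1\hat s)$ belongs to $\mathbb U\times\mathbb Y$ for some $t_1>0$. At this point, the gradient of the convex function

$$(u,s)\mapsto|D_0u+b_0-t_1a-s|_{S_y}^2+|u-\bar u|_{S_u}^2+t_1\varepsilon\langle c,u\rangle$$

is $t_1(\pi,-\lambda)$. By the choice of limits, $(u_1,s_1)$ minimizes this function on $\mathbb U\times\mathbb Y$. Thus $u_1$ minimizes $\Phi(\cdot,b_0-t_1a)+t_1\varepsilon\langle c,\cdot\rangle$ on $\mathbb U$.

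Now let $u$ minimize $\Phi(\cdot,b_0-t_1a)$. Adding the two optimality inequalities gives $\langle c,u\rangle\ge\langle c,u_1\rangle$. Hence $\gamma\langle c,u-\bar u\rangle\ge\gamma t_1\langle c,x\rangle>t_1$. $\square$

*Proof of Theorem 2.4.* (i) Split the bias as

$$\bar b(k)=g(u(k-1))+d-D_0u(k-1),\qquad w(k)=h(\xi(k-1))-g(u(k-1))-\Psi x_d(k-1).$$

Then $|\bar b(k)-\bar b(k-1)|\le\gamma|\Delta u(k-1)|$. Since $h$ is Lipschitz, (7) gives the second bound in (8), with $L$ and $M$ depending only on $f$, $h$ and the model. As $\kappa\gamma<1$, Proposition 2.8 applies whenever

$$\rho>\rho_0:=\frac{C(\kappa\gamma+\gamma+\gamma^2+L)}{1-\kappa\gamma}.$$

(ii) Take the objects of Lemma 2.10, and put

$$E=-\gamma\,ac^T,\qquad d=b_0-E\bar u,\qquad u_{des}=\bar u .$$

Then $g(u_{des})+d=D_0\bar u+b_0\in\mathbb Y$. Let $\psi(u)=\gamma\langle c,u-\bar u\rangle$, and let $\mathcal M(t)$ be the set of minimizers of $\Phi(\cdot,b_0-ta)$ on $\mathbb U$. Condition (6) becomes $u\in\mathcal M(\psi(u))$. It does not involve $m$, $Q_y$, $Q_u$, $R$ or $\Delta\mathbb U$.

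Since $\Phi(\bar u,b_0)=0$, the input $\bar u$ is an equilibrium input, with $\psi(\bar u)=0$. By Lemma 2.10, no equilibrium input has $\psi=t_1$. We show that one has $\psi>t_1$.

The map $\mathcal M$ has a closed graph and nonempty convex values in the compact set $\mathbb U$. So each $\psi(\mathcal M(t))$ is a compact interval, and the sets

$$\{t\ge t_1:\max\psi(\mathcal M(t))\ge t\},\qquad\{t\ge t_1:\min\psi(\mathcal M(t))\le t\}$$

are closed and cover $[t_1,\infty)$. The first contains $t_1$, and the second contains all large $t$. They therefore have a common point $t$, and $t\in\psi(\mathcal M(t))$. This gives an equilibrium input with $\psi=t$, and necessarily $t>t_1$.

The set of equilibrium inputs is thus disconnected. By Lemma 2.9, the loop is not stable. $\square$

*Proof of Theorem 2.3.* Let $\gamma=\|P-P_0\|_\infty$, and take $\bar b=b$, $w=0$. If $\zeta(0)=0$ and $x_d(0)=0$, the sequence $b(k+1)-b(k)$, $k\ge1$, is the zero-state response of $P-P_0$ to $\Delta u$. In general one must add an exponentially decaying free response, which is linear in $(\zeta(0),x_d(0))$. Causality and Parseval's identity then give (8) with $L=0$.

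Write $\gamma=t\sigma$. Condition (9) becomes $\rho(1-t)>Ct(1+\sigma+t\sigma^2)$, and this holds whenever

$$t<\big(1+C(1+\sigma+\sigma^2)/\rho\big)^{-1}.$$

Proposition 2.8 gives the lower bound and the exponential convergence. The upper bound follows from Theorem 2.4(ii), applied to the plants $P=P_0+E$. $\square$

## 3 Zone control and gain conditioning

### 3.1 Formulation and results

We keep Assumptions 2.1 and 2.2, and consider a controller whose only objective is to keep the outputs in their zones.

**Assumption 3.1.** *The weight $S_y$ is diagonal and $S_u=0$.*

For a matrix $D$, define

$$\sigma_{\rm sub}(D)=\min\{\sigma_{\min}(B):\ B\text{ is a nonsingular square submatrix of }D\},$$

where $\sigma_{\min}$ is the least singular value and $\sigma_{\rm sub}(0)=\infty$.

**Theorem 3.2 (Value of the threshold).** *Under Assumption 3.1, $\sigma\ge\sigma_{\rm sub}(D_0)$. Equality holds if all sides of $\mathbb U$ and $\mathbb Y$ have positive length.*

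The limit of a trajectory is optimal for the corrected model, in the sense of (6). An inexact model might still stop at saturation although the plant could reach its zones. The next theorem excludes this for generic gains, up to the same threshold.

**Theorem 3.3 (No offset).** *Under Assumption 3.1, suppose that every square submatrix of $D_0$ is nonsingular, and that $u\mapsto g(u)-D_0u$ has Lipschitz constant less than $\sigma_{\rm sub}(D_0)$ on $\mathbb U$. If $g(u_0)+d\in\mathbb Y$ for some $u_0\in\mathbb U$, then the plant output belongs to $\mathbb Y$ at every equilibrium. Consequently, for large $\rho$, the plant output converges exponentially to a point of $\mathbb Y$ from every initial state.*

Theorem 3.2 shows that the identified gain need not be the best model. Consider

$$\hat G=\begin{pmatrix}1&1\\1&1.01\end{pmatrix},\qquad D=\begin{pmatrix}1&1\\1&1\end{pmatrix},$$

with ranges and zones of positive width. We have $\sigma_{\rm sub}(\hat G)<0.005$ and $\sigma_{\rm sub}(D)=1$. With $D_0=\hat G$, some plant gain within $0.005$ of $\hat G$, together with some disturbance, defeats every move suppression. With $D_0=D$, every stable linear plant whose gain is at distance less than $0.99$ from $\hat G$ gives a stable loop for large $\rho$. The price is that the controller gives up the weak direction, so Theorem 3.3 no longer applies.

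To state when such a repair exists, fix all the controller data except $D_0$, $\mathbb U$, $\mathbb Y$ and $\rho$. Call $D$ an *$\varepsilon$-safe model* for $\hat G$ if the following holds. For every stable linear plant whose static gain $G$ satisfies $\|G-\hat G\|\le\varepsilon$, and for all $\mathbb U$, $\mathbb Y$ and $d$, the loop with $D_0=D$ is stable for all large $\rho$.

**Theorem 3.4 (Gain conditioning).** *Under Assumption 3.1, the following hold.*

*(i) For all dimensions $n_y,n_u$ and every $\nu>0$, there is $\varepsilon>0$ such that every $\hat G\in[-1,1]^{n_y\times n_u}$ has an $\varepsilon$-safe model $D$ with $\|D-\hat G\|<\nu$.*

*(ii) For every $N\ge2$ there is $\hat G\in[0,1]^{2N\times(N+1)}$ such that, for $\varepsilon=2^{1-2^{N-1}}$, every $\varepsilon$-safe model differs from $\hat G$ by at least $1/2$ in some entry.*

Thus, in each dimension, one identification accuracy suffices for all gains, however ill conditioned. In the worst case, the admissible error is at most doubly exponentially small in the dimension.

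### 3.2 Proofs of Theorems 3.2, 3.3 and 3.4

The first lemma is a form of the classical bound on scaled pseudoinverses (Stewart, 1989; Todd, 1990). We include a short proof.

**Lemma 3.5.** *Under Assumption 3.1, $\|K_{IJ}\|\le1/\sigma_{\rm sub}(D_0)$ for all $I,J$.*

*Proof.* Given $q\in\mathbb R^J$, put $x=H_{IJ}^+q$ and $\lambda=K_{IJ}q=S_ID_{IJ}x$. Then $q'=D_{IJ}^T\lambda$ is the orthogonal projection of $q$ on the range of $H_{IJ}$, so $|q'|\le|q|$.

Say that a vector $\mu$ *conforms* to $\lambda$ if $\mu_i\ne0$ implies $\mu_i\lambda_i>0$. Consider the polyhedron of the vectors $\mu$ that conform to $\lambda$ and satisfy $D_{IJ}^T\mu=q'$. It contains $\lambda$. It is bounded, because $\langle\mu,D_{IJ}x\rangle=\langle q',x\rangle$ is constant on it and $D_{IJ}x$ has the same signs as $\lambda$.

At a nonzero vertex $\mu$ with support $I'$, the rows of $D_{I'J}$ are linearly independent. Choose $J'\subset J$ such that $D_{I'J'}$ is square and nonsingular. Then $\mu_{I'}=(D_{I'J'}^T)^{-1}q'_{J'}$, so $|\mu|\le|q|/\sigma_{\rm sub}(D_0)$. The vector $\lambda$ is a convex combination of vertices, so it satisfies the same bound. $\square$

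**Lemma 3.6.** *If $D$ is an $\varepsilon$-safe model for $\hat G$ and $\|G-\hat G\|\le\varepsilon$, then $\det D_{IJ}\det G_{IJ}\ge0$ whenever $|I|=|J|$.*

*Proof.* Suppose that the product is negative. Take $d=0$. Give the inputs in $J$ the range $[-1,1]$ and freeze the others at $0$. Give the outputs in $I$ the set-point $0$, and give the others zones so wide that $Gu$ never leaves them.

Let $T=D_{IJ}^TS_IG_{IJ}$, so that $\det T<0$, and let $\Pi$ be the projection on $[-1,1]^J$. By (6), the equilibrium inputs correspond to the zeros of $x\mapsto x-\Pi(x-Tx)$.

This map has Brouwer degree $1$ on large balls, because $\Pi$ is bounded. Near $0$ it equals $Tx$, so $0$ is an isolated zero of local degree $-1$. There is therefore another zero, and the set of equilibrium inputs is disconnected. By Lemma 2.9, the loop is not stable for any $\rho$. $\square$

*Proof of Theorem 3.2.* The inequality is Lemma 3.5. If all sides have positive length, every pair $(I,J)$ is admissible. When $D_{IJ}$ is square and nonsingular, $K_{IJ}=(D_{IJ}^T)^{-1}$. This gives the reverse inequality. $\square$

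*Proof of Theorem 3.3.* Let $u$ be an equilibrium input. Put $y=g(u)+d$, $y_0=g(u_0)+d$ and $\lambda=\lambda(u,y-D_0u)$. Suppose that $y\notin\mathbb Y$, so that $\lambda\ne0$ and $u\ne u_0$.

Since $S_y$ is diagonal and $y_0\in\mathbb Y$, we have $\lambda_i(y-y_0)_i>0$ whenever $\lambda_i\ne0$. Since $\mathbb U$ is a rectangle, (6) gives $(D_0^T\lambda)_j(u_0-u)_j\ge0$ for every $j$.

For $t\in[0,1]$, define

$$E=\frac{\big(y-y_0-D_0(u-u_0)\big)(u-u_0)^T}{|u-u_0|^2},\qquad \mathcal L_t=\begin{pmatrix}\mathrm{Id}\\(D_0+tE)^T\end{pmatrix},\qquad z=\begin{pmatrix}y-y_0\\u_0-u\end{pmatrix}.$$

Then $\|E\|<\sigma_{\rm sub}(D_0)$ and $y-y_0=(D_0+E)(u-u_0)$. Hence $\langle\mathcal L_1\mu,z\rangle=0$ for every $\mu$. On the other hand, if $\mu\ne0$ and $\mathcal L_1\mu$ conforms to $\mathcal L_0\lambda$, the sign relations above give $\langle\mathcal L_1\mu,z\rangle>0$. It remains to construct such a vector $\mu$.

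All square submatrices of $D_0+tE$ are nonsingular, so any $n_y$ rows of $\mathcal L_t$ are linearly independent. The vectors $\mu$ for which $\mathcal L_0\mu$ conforms to $\mathcal L_0\lambda$ form a nonzero pointed polyhedral cone. Let $\mu_0$ generate an extreme ray of this cone. It is annihilated by $n_y-1$ rows of $\mathcal L_0$.

The same rows of $\mathcal L_t$ have a one-dimensional kernel. By Cramer's rule, this kernel is spanned by a nonzero vector $\mu_t$ that depends continuously on $t$ and starts at $\mu_0$. No other coordinate of $\mathcal L_t\mu_t$ can vanish, since any $n_y$ rows are independent. The signs of $\mathcal L_t\mu_t$ are therefore constant, and $\mu=\mu_1$ gives the contradiction.

The last assertion follows from Theorems 2.4(i) and 3.2. $\square$

*Proof of Theorem 3.4.* (i) Cover the compact set $[-1,1]^{n_y\times n_u}$ by finitely many open balls with centers $D$ and radii $r_D=\min\{\nu,\sigma_{\rm sub}(D)/2\}$. Let $\varepsilon$ be the least of these radii. If $\hat G$ lies in the ball centered at $D$ and $\|G-\hat G\|\le\varepsilon$, then $\|G-D\|<\sigma_{\rm sub}(D)$. Theorems 2.4(i) and 3.2 show that $D$ is $\varepsilon$-safe.

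(ii) Put $x_k=2^{-2^{k-1}}$, so that $x_1=1/2$, $x_{k+1}=x_k^2$ and $\varepsilon=2x_N$. Index the rows by $0,1,\dots,N,1',\dots,(N-1)'$ and the columns by $0,1,\dots,N$. Fill row $0$ and column $0$ of $\hat G$ with ones. Set $\hat G_{k,k}=x_k$ for $1\le k\le N$. For $1\le k<N$, set

$$\hat G_{k+1,k}=\hat G_{k,k+1}=\hat G_{k',k+1}=x_k,\qquad \hat G_{k',k}=1 .$$

All other entries are zero. For each $1\le k<N$, the four $2\times2$ submatrices in the following table are singular.

| Rows | Columns | Submatrix of $\hat G$ | Entry of $D$ shown to be nonzero |
|---|---|---|---|
| $k,\ k+1$ | $0,\ k$ | $\left(\begin{smallmatrix}1&x_k\\1&x_k\end{smallmatrix}\right)$ | $D_{k+1,k}$ |
| $0,\ k$ | $k,\ k+1$ | $\left(\begin{smallmatrix}1&1\\x_k&x_k\end{smallmatrix}\right)$ | $D_{k,k+1}$ |
| $k,\ k'$ | $0,\ k+1$ | $\left(\begin{smallmatrix}1&x_k\\1&x_k\end{smallmatrix}\right)$ | $D_{k',k+1}$ |
| $k',\ k+1$ | $k,\ k+1$ | $\left(\begin{smallmatrix}1&x_k\\x_k&x_{k+1}\end{smallmatrix}\right)$ | $D_{k+1,k+1}$ |

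Suppose that $D$ is $\varepsilon$-safe and differs from $\hat G$ by less than $1/2$ in every entry. Then $D_{1,1}\ne0$, and $D$ is nonzero wherever $\hat G$ equals $1$.

Each determinant in the table takes both signs under arbitrarily small perturbations of $\hat G$. By Lemma 3.6, the corresponding submatrices of $D$ are singular. In a singular $2\times2$ matrix, if both entries on one diagonal are nonzero, so are both entries on the other. Starting from $D_{k,k}\ne0$ and reading the table downwards, we obtain $D_{k+1,k+1}\ne0$. By induction, $D_{N,N}\ne0$.

However, $\hat G_{N,N}=\varepsilon/2$, so this entry takes both signs among the gains within $\varepsilon$ of $\hat G$. Lemma 3.6 then forces $D_{N,N}=0$, a contradiction. $\square$

## 4 Appendix

We give explicit values of $\ell$ and $C$. In the definition of $\Theta$, Young's inequality shows that the sequence $(z_j)_{j\ge0}$ has $\ell^2$ norm at most $\tau|z|+\tau\|D_d\|\,|v|$. The sequence $(\sum_{i>j}v_i)_{j\ge0}$ has $\ell^2$ norm at most $m|v|$. By the Cauchy–Schwarz inequality, we may take

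$$\ell=\|Q_y\|\Big(\tau^2\|\Psi\|^2+\big(\tau\|\Psi\|\,\|D_d\|+m\|D_0\|\big)^2\Big)+m^2\|Q_u\|+\|R_0\| .$$

When $\kappa\gamma<1$, expression (15) gives

$$\Gamma\le\rho\kappa\gamma+\ell\big(m+2\tau\|D_d\|\big)\kappa\gamma+\alpha\Lambda\gamma+\beta\gamma^2+(2+\sqrt m)\alpha L .$$

Theorem 2.3 and Proposition 2.8 therefore hold with

$$C=\max\Big\{\ell\big(m+2\tau\|D_d\|\big),\ \alpha\Lambda,\ \beta,\ (2+\sqrt m)\alpha\Big\}.$$

The Hoffman constant $C_H$ affects the estimate of the convergence rate, but does not enter $C$.
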